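\documentclass[preprint,authoryear]{elsarticle}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OP}{\mathcal{O}_{\P}}
\newcommand{\oP}{o_{\P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{assump}[prop]{Assumption}

\begin{document}
\begin{frontmatter}
\title{Hiding fractional processes behind jumps and minimax inference on the Hurst exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider an integral fractional process with Hurst exponent $H$ that is observed together with an additive pure-jump It\^o semimartingale of activity $r\in(1,2]$. We show that inference on $H$ has a sharp limit at $H=1/2+1/(2r)$. Above this value, jumps can hide the fractional part completely. There is an independent pure-jump martingale whose sum with fractional Brownian motion is a pure-jump martingale under an equivalent measure, and the same process arises from different Hurst exponents. Up to this value, $H$ is identifiable, and for $H\ne1/2$ no independent jump process of activity $r$ turns fractional Brownian motion into a semimartingale. This is a counterpart for jumps of Cheridito's $3/4$ theorem. Below the threshold and for $H\neq 1/2$, the minimax rate for $n$ high-frequency observations is $n^{-1/2}\vee n^{H-1}\vee n^{2H-1-1/r}$. An explicit estimator without tuning parameters attains it. In particular, the exponent of a rough process can be estimated at the parametric rate under jumps of any activity.
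\end{abstract}
\end{frontmatter}

\section{Introduction}
This paper asks when the Hurst exponent of a fractional process can be recovered in the presence of jumps, and how accurately. One motivation comes from volatility modelling, where there is evidence both for rough fractional behaviour \citep{gjr} and for jumps \citep{tt}. \citet{bs} combine the two features in the model
\[X_t=Y_t+J_t,\qquad t\in[0,1],\]
with an integral fractional process $Y$ of Hurst exponent $H$ and a jump process $J$. For independent It\^o semimartingale jumps and $n$ equidistant observations, they find that the usual quadratic variation estimator of $H$ has the rate $n^{-1/2}$ for $H\le1/4$ and $n^{2H-1}$ for $1/4<H<1/2$. For $H>1/2$ it is inconsistent. They conjecture that other statistics remain robust for a larger range of $H$. We determine the largest possible range and the best possible rates.

If $J$ is replaced by an independent Brownian motion, the answer is known. \citet{cheridito} proved that the sum is equivalent in law to a Brownian motion for $H>3/4$, and that it is not a semimartingale for $H\le 3/4$, $H\ne1/2$. See \citet{vanzanten} for an extension, and \citet{dms} and \citet{cdm} for the statistical theory. For jumps, \citet{mp} construct estimators in parametric mixtures of fractional and stable processes, and \citet{ct} test for roughness under jumps of arbitrary activity. For Brownian semimartingales, \citet{jr} show that active jumps slow down volatility estimation. \citet{liu} shows that jump compensators which react within a sampling interval slow it down further. In these two works the obstacle is the discretization, since the volatility can be read off a complete path.

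It is tempting to expect the same here, because a complete path displays every jump. For L\'evy jumps this is correct. Our main finding is that it fails for It\^o semimartingale jumps. If the $r$-th powers of the jumps are summable, $1<r\le2$, the critical value is
\[H_r^*=\frac12+\frac1{2r}.\]
We prove three results.
\begin{enumerate}
\item For $H\ne1/2$, some independent jump process of this activity turns fractional Brownian motion into a semimartingale if and only if $H>H^*_r$. The sum is then itself a pure-jump process and can be chosen to admit an equivalent martingale measure.
\item The exponent is identifiable if and only if $H\le H_r^*$. Any two larger exponents can produce the same process on all of $[0,1]$.
\item For $H<H_r^*$, $H\ne1/2$, the minimax rate is $n^{-1/2}\vee n^{H-1}\vee n^{2H-1-1/r}$.
\end{enumerate}

The central step is the construction of a martingale whose compensator fluctuates at all time scales, while its jumps carry only a bounded amount of information on each fluctuation. An observer who sees all jumps still cannot separate the compensator from the fractional process. That a smaller filtration can conceal part of a process is familiar from filtering theory, see also \citet{rsw}. The estimator for the matching upper bound is a variant of one that \citet{dms} introduced for Brownian noise.

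Section \ref{sec:2} specifies the model and the assumptions, and Section \ref{sec:3} introduces the estimator. Section \ref{sec:4} presents the hiding result and the semimartingale theorem. Identifiability and rates are treated in Section \ref{sec:5}. After a short conclusion in Section \ref{sec:6}, Section \ref{sec:7} contains the proofs.

\section{Model, assumptions, and estimation problem}\label{sec:2}
\subsection{Observation model}
Let $(\Omega,\mathcal A,(\F_t)_{t\in[0,1]},\P)$ be a filtered probability space. All filtrations are augmented to satisfy the usual conditions. Let $B^H$ be a standard fractional Brownian motion with $H\in(0,1)$, let $\sigma$ be adapted, and let
\[Y_t=\int_0^t\sigma_s\,dB^H_s\]
be the pathwise Young integral. We call a semimartingale \emph{pure-jump} if its continuous martingale part vanishes. The process $J$ is a pure-jump It\^o semimartingale,
\[J_t=\int_0^tb_s\,ds+\int_0^t\!\!\int_{|x|\le1}x\,(\mu-\nu)(ds,dx)+\int_0^t\!\!\int_{|x|>1}x\,\mu(ds,dx).\]
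Here $\mu$ is its jump measure, $\nu(dt,dx)=F_t(dx)\,dt$ is the compensator, and $b$ and $F$ are predictable. We observe $X=Y+J$ at the times $i/n$, $0\le i\le n$. For a process $Z$ we write $\Delta_iZ=Z_{i/n}-Z_{(i-1)/n}$ for increments and $\Delta Z_t$ for jumps.

We suppose that the path of $B^H$ is $\F_0$-measurable, so that $b$ and $F$ may depend on it in any way. This convention covers independent jumps. It also covers the case that $B^H$ is a functional of an $(\F_t)$-Brownian motion $W$. In that case $\E[\zeta\,|\,\F_t]$ is continuous for each bounded functional $\zeta$ of $W$, hence orthogonal to all purely discontinuous martingales. Adding $\sigma(W)$ to $\F_0$ therefore leaves $b$ and $F$ unchanged.

\subsection{Regularity assumptions}
The condition on $\sigma$ is that of \citet{bs}. The condition on $J$ is the usual one in high-frequency statistics, see \citet{jr}. Fix $r\in(1,2]$.
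\begin{assump}\label{A1}
There are constants $\alpha\in(1-H,1]$ and $K\ge2$ with $|\sigma_t-\sigma_s|\le K|t-s|^\alpha$ and $1/K\le\sigma_t\le K$ for all $s,t\in[0,1]$.
\end{assump}
\begin{assump}\label{A2}
Almost surely, $\sup_{t\le1}\big(|b_t|+\int(|x|^r\wedge1)F_t(dx)\big)<\infty$.
\end{assump}
The choice $r=2$ does not restrict the jump activity. If the condition holds with an exponent at most one, it holds for all $r\in(1,2]$.

\subsection{Estimation problem}
Let $\mathcal P_r(H)$ be the set of laws of $(X_t)_{t\in[0,1]}$ under Assumptions \ref{A1} and \ref{A2}. We call $H$ \emph{identifiable} if $\mathcal P_r(H)$ is disjoint from $\mathcal P_r(H')$ for every $H'\ne H$.

Minimax statements require uniform bounds. For $A>0$ and $r/(r-1)\le q<\infty$, let $\mathcal J(r,q,A)$ be the class of pure-jump It\^o semimartingales of the form
\begin{equation}\label{class}
J_t=V_t+M_t,\qquad V_t=\int_0^tb_s\,ds,\qquad \E\int_0^1|b_t|^q\,dt\le A^q,\qquad \lambda_t:=\int|x|^rF_t(dx)\le A,
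\end{equation}
where $M$ is a purely discontinuous martingale. In \eqref{class}, $b$ is the drift after all jumps have been compensated. For fixed $\alpha,K,r,q,A$, let $\mathcal U(H)$ be the set of models that satisfy Assumption \ref{A1} and have $J\in\mathcal J(r,q,A)$.

\section{Construction of the estimator}\label{sec:3}
Squared increments pick up the quadratic variation of $J$. Products of adjacent increments do not, because martingale increments are orthogonal. For $m\in\{1,2\}$ put
\[Q_{n,m}(Z,Z')=\sum_{i=m}^{n-m}\big(Z_{i/n}-Z_{(i-m)/n}\big)\big(Z'_{(i+m)/n}-Z'_{i/n}\big),\qquad Q_{n,m}(Z)=Q_{n,m}(Z,Z).\]
Each summand of $Q_{n,m}(B^H)$ has mean $\rho_H(m/n)^{2H}$, where $\rho_H=2^{2H-1}-1$. For $H\ne1/2$ this suggests
\[\hat H_n(X)=\frac1{2\log2}\log\left|\frac{Q_{n,2}(X)}{Q_{n,1}(X)}\right|,\]
set to zero when it is undefined. With non-overlapping pairs of increments, this is essentially the estimator $\widetilde H^{(2)}_k$ of \citet{dms}. The same orthogonality is used by \citet{cdm} and \citet{ct}. No increments are truncated, and $r$ need not be known.

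\begin{prop}\label{prop:Q}
Let $\mathcal H\subset(1-\alpha,1)$ be compact. Uniformly over $H\in\mathcal H$ and $\mathcal U(H)$,
\begin{align}
n^{2H-1}Q_{n,m}(Y)&=\rho_Hm^{2H}\int_0^1\sigma_t^2\,dt+\OP\big(n^{-1/2}\vee n^{H-1}\big),\label{QY}\\
Q_{n,m}(X)-Q_{n,m}(Y)&=\OP\big(n^{-H}\vee n^{-1/r}\big).\label{QX}
\end{align}
\end{prop}
The signal has order $n^{1-2H}$, which exceeds $n^{-1/r}$ exactly when $H<H_r^*$. The next section shows that this limit does not come from the choice of statistic.

\section{Hiding a fractional process behind jumps}\label{sec:4}
\begin{theo}\label{thm:semi}
Let $r\in(1,2]$ and $H\in(0,1)\setminus\{1/2\}$. The following are equivalent.
\begin{enumerate}
\item[(i)] $H>H_r^*$.
\item[(ii)] There is a pure-jump semimartingale $J$, independent of $B^H$ and with $\sum_{t\le1}|\Delta J_t|^r<\infty$ almost surely, such that $B^H+J$ is a semimartingale in its own filtration.
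\item[(iii)] There is a martingale $J$ with bounded jumps, independent of $B^H$, such that both $J$ and $B^H+J$ are pure-jump It\^o semimartingales satisfying Assumption \ref{A2}, each in a suitable filtration, and $B^H+J$ is a martingale under an equivalent probability measure.
\end{enumerate}
\end{theo}

The threshold can be explained as follows. Activity $r$ permits about one jump of size $\delta^{1/r}$ in each interval of length $\delta$. If the signs of these jumps have a random bias, their compensator is a noise of size $\delta^{1/r}$, which a few jumps cannot reveal. A fractional increment of size $\delta^H$, seen through this noise, has a conditional mean of size $\delta^{2H-1/r}$. This amounts to a drift $\delta^{2H-1-1/r}$, and these drifts are summable over dyadic scales when $H>H_r^*$.

We make this precise for general Gaussian processes, as the lower bounds require. Let $h\ge0$ be even with $\int h(\omega)(1+\omega^2)^{-1}d\omega<\infty$. We say that a centred Gaussian process $G$ has \emph{spectrum} $h$ if
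\[\E[G_sG_t]=\int_\R(e^{\ii t\omega}-1)(e^{-\ii s\omega}-1)\,\omega^{-2}h(\omega)\,d\omega.\]
We only consider spectra for which $G$ has continuous paths. The spectrum of $B^H$ is $c_H|\omega|^{1-2H}$, with $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$.

Put $\Lambda_0=[-1,1]$ and $\Lambda_j=\{2^{j-1}<|\omega|\le2^j\}$ for $j\ge1$. Let $I\subset\{1,2,\dots\}$ be such that $h=0$ on $\Lambda_j$ for $j\notin I\cup\{0\}$. Given weights $w_j\in(0,1]$, $j\in I$, define
\[\beta_0=\Big(\int_{\Lambda_0}h\Big)^{1/2},\qquad \beta_j=\frac{2^{j(1/r-1/2)}}{w_j}\Big(\int_{\Lambda_j}h^2\Big)^{1/2},\quad j\in I.\]

\begin{prop}\label{prop:hide}
Suppose that $\sum_jw_j^r<\infty$ and $\sum_j\beta_j<\infty$. On some probability space there are a process $G$ with spectrum $h$, an independent process $M$, and filtrations $(\G_t)\subset(\F_t)$ with the following properties.
\begin{enumerate}
\item[(a)] $G$ is $\F_0$-measurable, and $M$ is a purely discontinuous $(\F_t)$-martingale with jumps bounded by one. The law of $M$ depends only on $r$, $I$ and the weights.
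\item[(b)] $G_t+M_t=\int_0^tb_s\,ds+\widetilde M_t$, where $b$ is $(\G_t)$-predictable and $\widetilde M$ is a purely discontinuous $(\G_t)$-martingale.
\item[(c)] In either filtration, the jump compensator has the form $F_t(dx)\,dt$ with $\int|x|^rF_t(dx)\le C\sum_jw_j^r$.
\item[(d)] For every $q\in[2,\infty)$,
\[\sup_{t\le1}\|b_t\|_q\le C_q\sum_{j\in I\cup\{0\}}\beta_j,\qquad \Big\|\sup_{t\le1}|b_t|\Big\|_q\le C_q\sum_{j\in I\cup\{0\}}2^{j/q}\beta_j.\]
\end{enumerate}
The constant $C$ is universal, and $C_q$ depends only on $q$.
\end{prop}

\section{Identifiability and optimal rates}\label{sec:5}
\subsection{Identifiability of the Hurst exponent}
\begin{theo}\label{thm:ident}
The exponent $H$ is identifiable if and only if $H\le H_r^*$. More precisely, let $0<H<H'<1$.
\begin{enumerate}
\item[(i)] If $H\le H_r^*$, every law in $\mathcal P_r(H)$ is singular to every law in $\mathcal P_r(H')$.
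\item[(ii)] If $H>H_r^*$, there is a process with the two representations $X=B^H+J=B^{H'}+J'$. Each satisfies the assumptions of Section \ref{sec:2} in a suitable filtration, and in each the two summands are independent. Moreover, in a third filtration, $X$ itself is a pure-jump It\^o semimartingale satisfying Assumption \ref{A2}.
\end{enumerate}
\end{theo}
Above the threshold, even the presence of a fractional part cannot be decided from a complete path. This cannot happen with L\'evy jumps. Let $X^\varepsilon$ denote $X$ with all jumps of modulus larger than $\varepsilon$ removed. If $J$ is a L\'evy process, then $X^\varepsilon_t-tX^\varepsilon_1\to Y_t-tY_1$ in probability as $\varepsilon\to0$, which determines $H$.

\subsection{Minimax rate of convergence}
Define
\[v_n(H)=\begin{cases}n^{-1/2},&0<H<1/2,\\ n^{H-1},&1/2<H\le1/r,\\ n^{2H-1-1/r},&1/r<H<H_r^*.\end{cases}\]
\begin{theo}\label{thm:rate}
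Fix $\alpha,K,r,q,A$ and let $\Theta=(1-\alpha,H_r^*)\setminus\{1/2\}$.
\begin{enumerate}
\item[(i)] For every compact $\mathcal H\subset\Theta$,
\[\lim_{L\to\infty}\limsup_{n\to\infty}\,\sup_{H\in\mathcal H}\,\sup_{\P\in\mathcal U(H)}\P\big(|\hat H_n(X)-H|>Lv_n(H)\big)=0.\]
\item[(ii)] For every $H\in\Theta$ there is $c>0$ with the following property. Put $H_0=H$ and $H_1=H+cv_n(H)$. For all large $n$ there are models $\P_\iota\in\mathcal U(H_\iota)$, $\iota=0,1$, with constant $\sigma$, such that every estimator $T_n$ satisfies
\[\max_{\iota=0,1}\P_\iota\big(|T_n-H_\iota|\ge cv_n(H)/2\big)\ge1/4.\]
For $H>1/2$, the observations have the same law in both models. For $H<1/2$ and for $H\ge1/r$, $J$ is independent of the fractional Brownian motion in both models.
\end{enumerate}
\end{theo}
Thus one estimator is rate-optimal for all $r$, without logarithmic loss. For independent jumps of unrestricted activity, the case studied by \citet{bs}, we take $r=2$. The optimal rate is then $n^{-1/2}\vee n^{2H-3/2}$, and the limit is $3/4$. For rough processes, the jumps do not even affect the limit distribution.

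\begin{cor}\label{cor}
Let $H<1/2$, and let Assumptions \ref{A1} and \ref{A2} hold with $r=2$. Then $\hat H_n(X)-H=\OP(n^{-1/2})$ and $\hat H_n(X)-\hat H_n(Y)=\oP(n^{-1/2})$.
\end{cor}

\section{Conclusion}\label{sec:6}
Jump-robust inference on the Hurst exponent extends to $H_r^*$ and no further. For directly observed rough processes, jumps of any activity can neither imitate roughness nor reduce the rate at which it is estimated. For smooth processes, the split into a fractional part and a jump part need not be determined by the observed process.

Some questions remain open. Theorem \ref{thm:rate} gives no rate at the two identifiable points $1/2$ and $H_r^*$. For $1/2<H<1/r$, its lower bound uses a drift that depends on the past of $B^H$, and independence may allow a faster rate there. The lower bounds for $H>1/2$ use drifts with bounded moments, and we do not determine the exact rate under a deterministic bound on the drift. Observation noise is not considered.

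\section{Proofs}\label{sec:7}
Constants $C$ may change from line to line.

\subsection{Groundwork from stochastic analysis}
We use the following classical facts, see \citet{dm} and \citet{protter}. A semimartingale remains one in its own filtration (Stricker's theorem), under an equivalent measure, and after adding independent variables to $\F_0$. Its integrals of predictable step processes bounded by one form a set that is bounded in probability. For a purely discontinuous martingale $M$ and a predictable step process $c$, the Burkholder--Davis--Gundy inequality and $r\le2$ give
\begin{equation}\label{bdg}
\E\Big|\int_0^1c_t\,dM_t\Big|^r\le C\,\E\Big(\sum_{t\le1}c_t^2(\Delta M_t)^2\Big)^{r/2}\le C\,\E\sum_{t\le1}|c_t\Delta M_t|^r.
\end{equation}
For $M$ as in \eqref{class}, the last expectation equals $\E\int_0^1|c_t|^r\lambda_t\,dt$.

\begin{lem}\label{lem:small}
If $J$ is a pure-jump semimartingale with $\sum_{t\le1}|\Delta J_t|^r<\infty$ almost surely, then $n^{1/r-1}\sum_{i=1}^n|\Delta_iJ|\to0$ in probability.
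\end{lem}
\begin{proof}
Since $r>1$, processes of finite variation do not contribute. We may therefore replace $J$ by a purely discontinuous local martingale $M$ with bounded and $r$-summable jumps. After stopping, $M$ is bounded and $\E\sum_t|\Delta M_t|^r<\infty$.

Exhaust the jumps of $M$ by stopping times $T_l$ with disjoint graphs, each predictable or totally inaccessible. The compensated jump at $T_l$ is a martingale of finite variation whose only jump is $\Delta M_{T_l}$. Subtract the first $k$ of these martingales from $M$ and call the rest $M^{(k)}$. By H\"older's inequality and \eqref{bdg},
\[\E\Big(n^{1/r-1}\sum_i|\Delta_iM^{(k)}|\Big)^r\le\E\sum_i|\Delta_iM^{(k)}|^r\le C\,\E\sum_{l>k}|\Delta M_{T_l}|^r.\]
The right-hand side does not depend on $n$ and tends to zero as $k\to\infty$.
\end{proof}

\noindent\emph{Localization.} Let $J$ satisfy Assumption \ref{A2}, and let $a\ge1$. Integrate the indicator of $\{|b_t|+\int(|x|^r\wedge1)F_t(dx)\le a\}$ against $J$, and remove the jumps of modulus larger than $a$. The resulting process lies in $\mathcal J(r,q,A)$ for some $A$, and it equals $J$ with probability tending to one as $a\to\infty$. In Theorem \ref{thm:ident}(i) and Corollary \ref{cor} we may thus assume \eqref{class}.

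\subsection{Asymptotic behaviour of the autocovariances}
All bounds in this subsection are uniform over $H\in\mathcal H$ and $\mathcal U(H)$. Write $B=B^H$, $D_iZ=Z_{i/n}-Z_{(i-m)/n}$ and $s_i=\sigma_{(i-2m)^+/n}$. Sums run over the indices for which all terms are defined.

Choose $\theta\in(1-\alpha,\min\mathcal H)$ and put $\kappa=\alpha+\theta-1>0$. The $\theta$-H\"older norm $\Xi$ of $B$ has bounded moments of every order, by Kolmogorov's criterion. The Love--Young inequality \citep{young} gives $|Y_t-Y_s-\sigma_s(B_t-B_s)|\le C\,\Xi\,|t-s|^{\alpha+\theta}$. Together with Assumption \ref{A1}, it yields
\begin{equation}\label{young}
|D_iY-s_iD_iB|+|D_{i+m}Y-s_iD_{i+m}B|\le C\,\Xi\,n^{-1-\kappa}.
\end{equation}
For $J\in\mathcal J(r,q,A)$, Jensen's inequality and \eqref{bdg} give
\begin{gather}
\E\sum_i|D_iV|^p\le CA^pn^{1-p},\qquad 1\le p\le q,\label{drift}\\
e_n(J):=\Big(\E\sum_i|D_iJ|^r\Big)^{1/r}\le C\Big(\E\int_0^1\lambda_t\,dt\Big)^{1/r}+CAn^{1/r-1},\label{en}
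\end{gather}
where $C$ does not depend on $A$.

\begin{lem}\label{lem:cross}
Let $J\in\mathcal J(r,q,A)$.
\begin{enumerate}
\item[(i)] For $\ell\in\{-m,0,m\}$, we have $\sum_iD_iY\,D_{i+\ell}J=\OP(n^{-H}+n^{-1/r-\kappa})$.
\item[(ii)] For every adapted process $J'$, we have $\E|Q_{n,m}(J',J)|\le Ce_n(J')\,n^{-1/r}$, where $C$ does not depend on $J'$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) By \eqref{young}, H\"older's inequality and \eqref{en}, replacing $D_iY$ by $s_iD_iB$ causes an error of at most
\[C\,\Xi\,n^{-1-\kappa}\,n^{1-1/r}\Big(\sum_i|D_iJ|^r\Big)^{1/r}=\OP(n^{-1/r-\kappa}).\]
The Cauchy--Schwarz inequality and \eqref{drift} with $p=2$ give $\sum_is_iD_iB\,D_{i+\ell}V=\OP(n^{1/2-H}n^{-1/2})$. The factor $s_iD_iB$ is measurable at the left endpoint of the interval defining $D_{i+\ell}M$. Hence $\sum_is_iD_iB\,D_{i+\ell}M=\int c\,dM$ for a predictable step process with $\E|c_t|^r\le Cn^{-rH}$. By \eqref{bdg}, this is $\OP(n^{-H})$.

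(ii) We have $Q_{n,m}(J',M)=\int c\,dM$ with the predictable process $c=\sum_iD_iJ'\,\1_{(i/n,(i+m)/n]}$. By \eqref{bdg}, its $r$-th absolute moment is at most $Cn^{-1}e_n(J')^r$. With $p=r/(r-1)$, H\"older's inequality and \eqref{drift} give $\E|Q_{n,m}(J',V)|\le Ce_n(J')n^{1/p-1}=Ce_n(J')n^{-1/r}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Q}]
Bilinearity, Lemma \ref{lem:cross} and \eqref{en} give \eqref{QX}. For \eqref{QY}, put $\zeta_i=n^{2H}D_iB\,D_{i+m}B-\rho_Hm^{2H}$. By \eqref{young},
\[n^{2H-1}Q_{n,m}(Y)=\frac{\rho_Hm^{2H}}n\sum_is_i^2+\frac1n\sum_is_i^2\zeta_i+\OP(n^{H-1}).\]
The Riemann sum $n^{-1}\sum_is_i^2$ differs from $\int_0^1\sigma_t^2\,dt$ by at most $Cn^{-\alpha}\le Cn^{H-1}$.

Let $\eta=H\vee\frac12$. The Gaussian product formula gives $|\E[\zeta_i\zeta_{i+d}]|\le C(1+d)^{4H-4}$. For $0\le d<N$ this is at most $CN^{2\eta-1}(1+d)^{2\eta-3}$. As $\eta<1$, any sum of $N$ consecutive $\zeta_i$ has $L^2$-norm at most $CN^\eta$.

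The weights $s_i^2$ may depend on $B$, so we approximate them dyadically. Put $g_l(t)=\sigma^2_{\lfloor2^lt\rfloor/2^l}$, $g_{-1}=0$ and $l_n=\lfloor\log_2n\rfloor$. Then $|s_i^2-g_{l_n}(i/n)|\le Cn^{-\alpha}$. For $0\le l\le l_n$, the function $g_l-g_{l-1}$ is bounded by $C2^{-l\alpha}$. It is constant on each of $2^l$ intervals, and each of these contains at most $2n2^{-l}$ grid points. Since $\alpha+\eta>1$,
\[\Big\|\sum_is_i^2\zeta_i\Big\|_2\le Cn^{1-\alpha}+C\sum_{l=0}^{l_n}2^{l(1-\alpha)}(n2^{-l})^\eta\le Cn^\eta.\]
This proves \eqref{QY}.
\end{proof}

\subsection{Construction of the hiding martingale}
\begin{proof}[Proof of Proposition \ref{prop:hide}]
\emph{Step 1: Local expansion of $G$.} Let $Z^j$, $j\in I\cup\{0\}$, be independent, centred, stationary Gaussian processes with covariance functions $\int_{\Lambda_j}e^{\ii t\omega}h(\omega)\,d\omega$. They have smooth paths. Put $G^j_t=\int_0^tZ^j(s)\,ds$. The series $\sum_jG^j_t$ converges in $L^2$ and has spectrum $h$. Let $G$ be its continuous version.

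Fix a real Schwartz function $\varphi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put
\[\Phi=\sup_x\sum_{k\in\mathbb Z}|\varphi(x-k)|<\infty,\qquad\varphi_{j,k}(t)=\varphi(2^jt-k),\qquad Z_{j,k}=Z^j(k2^{-j}).\]
Poisson summation gives $\sum_ke^{\ii uk}\varphi(x-k)=e^{\ii ux}$ for $|u|\le1$. Inserting this into the spectral representation of $Z^j$ yields
\begin{equation}\label{sampling}
Z^j(t)=\sum_{k\in\mathbb Z}Z_{j,k}\,\varphi_{j,k}(t),\qquad j\in I.
\end{equation}
Set $a_j=w_j2^{-j/r}$ and $d_j=2^ja_j$. The covariances $\gamma_j(l)=\E[Z_{j,0}Z_{j,l}]$ satisfy, by Parseval's identity,
\begin{equation}\label{parseval}
\sum_{l\in\mathbb Z}\gamma_j(l)^2=2\pi\,2^j\int_{\Lambda_j}h^2=2\pi\,d_j^2\beta_j^2.
\end{equation}

\emph{Step 2: The martingale.} Independently of all $Z^j$, take independent triples $(\xi_{j,k},N^+_{j,k},N^-_{j,k})$, $j\in I$, $k\in\mathbb Z$, as follows. The variable $\xi_{j,k}$ has the density $p(x)\propto\exp(-1/(1-4x^2))$ on $(-1/2,1/2)$. Given $\xi_{j,k}$, the $N^\pm_{j,k}$ are independent Poisson processes on $[0,1]$ with intensities
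\begin{equation}\label{intensity}
2^{j-1}\big(|\varphi_{j,k}(t)|\pm\xi_{j,k}\,\varphi_{j,k}(t)\big).
\end{equation}
Let $\F_t$ be generated by all $Z^j$, all $\xi_{j,k}$, and all $N^\pm_{j,k}$ up to time $t$. Define the compensated sums of jumps
\[M^j_t=a_j\sum_k\big(N^+_{j,k}(t)-N^-_{j,k}(t)\big)-d_j\sum_k\xi_{j,k}\int_0^t\varphi_{j,k}(s)\,ds.\]
The jumps of $M^j$ have modulus $a_j\le1$ and total intensity at most $2^j\Phi$. Hence $\E(M_1^j)^2\le\Phi2^ja_j^r=\Phi w_j^r$. The $M^j$ are independent and have no common jumps. So $M=\sum_jM^j$ converges in the space of square integrable martingales and is purely discontinuous. This proves (a), and it proves (c) for $(\F_t)$ with $C=\Phi$.

\emph{Step 3: The smaller filtration.} Put $U_{j,k}=\xi_{j,k}-Z_{j,k}/d_j$. Let $\G_t$ be generated by $Z^0$, all $U_{j,k}$, and all $N^\pm_{j,k}$ up to time $t$. By \eqref{sampling},
\[G^j_t+M^j_t=a_j\sum_k\big(N^+_{j,k}(t)-N^-_{j,k}(t)\big)-d_j\sum_kU_{j,k}\int_0^t\varphi_{j,k}(s)\,ds,\]
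which is $(\G_t)$-adapted. Let $\hat Z_{j,k}(t)$ be the c\`adl\`ag version of $\E[Z_{j,k}\,|\,\G_t]$. Intensities in a smaller filtration are the conditional expectations of those in the larger one. Thus the $(\G_t)$-intensities of $N_{j,k}^\pm$ are given by \eqref{intensity} with $\xi_{j,k}$ replaced by $U_{j,k}+\hat Z_{j,k}(t-)/d_j$. The sum of the two intensities is unchanged, which proves (c) for $(\G_t)$. Compensating the jumps in this filtration gives
\begin{equation}\label{level}
G^j_t+M^j_t=\widetilde M^j_t+\int_0^tb^j_s\,ds,\qquad b^j_t=\sum_k\hat Z_{j,k}(t-)\,\varphi_{j,k}(t).
\end{equation}
The $\widetilde M^j$ are orthogonal, purely discontinuous $(\G_t)$-martingales with $\E(\widetilde M^j_1)^2\le\Phi w_j^r$.

\emph{Step 4: The conditional means are small.} Let $n^+_{j,k}$ count the points of $N^+_{j,k}$ at which $\varphi_{j,k}>0$ and the points of $N^-_{j,k}$ at which $\varphi_{j,k}<0$. Let $n^-_{j,k}$ count the remaining points of the two processes. The total intensity in \eqref{intensity} does not depend on $\xi_{j,k}$. Hence the law of $(N^+_{j,k},N^-_{j,k})$ given $\xi_{j,k}=x$ has the density $(1+x)^{n^+_{j,k}}(1-x)^{n^-_{j,k}}$ with respect to the law for $x=0$. The logarithmic derivative in $x$ of the joint density of the triple is therefore
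\[S_{j,k}=\frac{p'}p(\xi_{j,k})+\frac{n^+_{j,k}}{1+\xi_{j,k}}-\frac{n^-_{j,k}}{1-\xi_{j,k}}.\]
These scores are independent and centred. The variable $(p'/p)(\xi_{j,k})$ has all moments, and $n^+_{j,k}+n^-_{j,k}$ is Poisson with mean at most $\int|\varphi|$. Thus $\|S_{j,k}\|_q\le C_q$ for all $j,k$. The Marcinkiewicz--Zygmund inequality and \eqref{parseval} show that
\[R_{j,k}=\frac1{d_j}\sum_l\gamma_j(k-l)S_{j,l}\]
converges in $L^q$, with $\|R_{j,k}\|_q\le C_q\beta_j$.

Consider $\Psi=\psi(U)\chi$. Here $\psi$ is a bounded function of finitely many $U_{j,k}$ with bounded continuous derivatives, and $\chi$ is a bounded measurable function of $Z^0$ and finitely many $N^\pm_{j,k}$. Gaussian integration by parts gives
\[\E[Z_{j,k}\Psi]=-\frac1{d_j}\sum_l\gamma_j(k-l)\,\E[\partial_{j,l}\psi(U)\,\chi].\]
Integration by parts in $\xi_{j,l}$ has no boundary terms, as $p(\pm1/2)=0$. For every $l$ it gives
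\[\E[\partial_{j,l}\psi(U)\,\chi]=-\E[S_{j,l}\Psi].\]
So $\E[Z_{j,k}\Psi]=\E[R_{j,k}\Psi]$. The variables $\Psi$ form a multiplicative class generating $\G_1$, and therefore $\E[Z_{j,k}\,|\,\G_1]=\E[R_{j,k}\,|\,\G_1]$. By Doob's inequality,
\begin{equation}\label{doob}
\Big\|\sup_{t\le1}|\hat Z_{j,k}(t)|\Big\|_q\le C_q\beta_j.
\end{equation}

\emph{Step 5: Summation.} By \eqref{doob}, $\|b^j_t\|_q\le C_q\beta_j$. By Jensen's inequality,
\[\E\sup_{t\le1}|b^j_t|^q\le\Phi^{q-1}\sum_k\E\sup_{t\le1}|\hat Z_{j,k}(t)|^q\,\sup_{0\le t\le1}|\varphi_{j,k}(t)|\le C_q2^j\beta_j^q.\]
Both $Z^0(t)$ and its derivative have variance at most $\beta_0^2$, so $\|\sup_{0\le t\le1}|Z^0(t)|\|_q\le C_q\beta_0$. Hence $b=Z^0+\sum_jb^j$ satisfies (d). Sum \eqref{level} over $j$ and add $G^0$. With $\widetilde M=\sum_j\widetilde M^j$, this gives the identity in (b) almost surely for each $t$. Both sides are c\`adl\`ag, so it holds for all $t$ simultaneously.
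\end{proof}

\subsection{Proofs of the semimartingale and identifiability theorems}
\begin{proof}[Proof of Theorem \ref{thm:semi}]
\emph{(i) implies (iii).} Put $\delta=(2H-1-1/r)/2>0$. Apply Proposition \ref{prop:hide} to $G=B^H$ with $w_j=2^{-j\delta}$. Since $(\int_{\Lambda_j}h^2)^{1/2}\le C2^{j(3/2-2H)}$, we have $\beta_j\le C2^{-j\delta}$. Taking $q>1/\delta$ in (d) shows that $\sup_t|b_t|$ is integrable. Thus $M$ and $B^H+M$ satisfy Assumption \ref{A2}.

Add independent standard Poisson processes $\Pi^\pm$ to both filtrations and set $J=M+\Pi^+-\Pi^-$. Define a measure $\mathbb Q$ by keeping the law of all variables of Proposition \ref{prop:hide}. Given these variables, let $\Pi^+$ and $\Pi^-$ be independent Poisson processes with intensities $1+(-b_t)^+$ and $1+(b_t)^+$. These intensities are pathwise bounded and at least one, so $\mathbb Q$ is equivalent to $\P$. Under $\mathbb Q$, the process $\Pi^+_t-\Pi^-_t+\int_0^tb_s\,ds$ is a martingale. So is $\widetilde M$, because the conditional law of $(\Pi^\pm_s)_{s\le t}$ given $\G_1$ is $\G_t$-measurable. The sum of these two martingales is $B^H+J$.

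\emph{(iii) implies (ii).} This follows from Stricker's theorem, since Assumption \ref{A2} makes the jumps $r$-summable.

\emph{(ii) implies (i).} Write $B=B^H$ and $X=B+J$. The sums $\sum_i(\Delta_iX)^2$ and $\sum_i(\Delta_iJ)^2$ are bounded in probability. So is $\sum_i(\Delta_iB)^2$, which excludes $H<1/2$.

Suppose that $1/2<H\le H^*_r$. For $L>0$ put $u=Ln^{2H-1}\le Ln^{1/r}$ and
\[T_n(L)=\sum_{i=2}^n\big(\sin(u\Delta_{i-1}X)-\sin(u\Delta_{i-1}J)\big)\Delta_iB.\]
This equals
\[\sum_i\sin(u\Delta_{i-1}X)\Delta_iX-\sum_i\sin(u\Delta_{i-1}X)\Delta_iJ-\sum_i\sin(u\Delta_{i-1}J)\Delta_iB.\]
The first two sums are integrals of predictable step processes bounded by one against semimartingales. For the second, use the filtration of $J$ with $B$ added at time zero. Given $J$, the third sum is centred Gaussian. Its variance is at most $\E B_1^2=1$, because the increments of $B$ are positively correlated. Hence $T_n(L)$ is bounded in probability, uniformly in both $n$ and $L$.

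On the other hand, $|\sin(x+y)-\sin x-y|\le|y|(1-\cos x)+y^2/2$. By independence,
\[\E\big|T_n(L)-uQ_{n,1}(B)\big|\le\frac Ln\sum_i\E\big[1-\cos(u\Delta_iJ)\big]+CL^2n^{H-1}.\]
This tends to zero by Lemma \ref{lem:small} and $1-\cos x\le2\wedge|x|$. By \eqref{QY}, $T_n(L)\to L\rho_H$ in probability. Since $\rho_H>0$ and $L$ is arbitrary, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
(i) By localization, assume \eqref{class} in both models. First let $H\ne1/2$. Removing the jumps of modulus larger than $\varepsilon$ gives $X^\varepsilon=Y+J^\varepsilon$, which is a functional of the path of $X$. The drift of $J^\varepsilon$ differs from $b$ by at most $A\varepsilon^{1-r}$, so $J^\varepsilon\in\mathcal J(r,q,A_\varepsilon)$ for some $A_\varepsilon$. By \eqref{en} and dominated convergence,
\begin{equation}\label{eps}
\limsup_{n\to\infty}e_n(J^\varepsilon)\le C\Big(\E\int_0^1\!\!\int_{|x|\le\varepsilon}|x|^rF_t(dx)\,dt\Big)^{1/r}\longrightarrow0\qquad(\varepsilon\to0).
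\end{equation}
Consider $T_{n,\varepsilon}=n^{2H-1}Q_{n,1}(X^\varepsilon,X)$, and note that $2H-1\le1/r$. In the model with exponent $H''\in\{H,H'\}$, \eqref{QY} and Lemma \ref{lem:cross}(i) give, for fixed $\varepsilon$,
\[T_{n,\varepsilon}=n^{2(H-H'')}\rho_{H''}\int_0^1\sigma_t^2\,dt+n^{2H-1}Q_{n,1}(J^\varepsilon,J)+\oP(1).\]
By Lemma \ref{lem:cross}(ii), the second term has $L^1$-norm at most $Ce_n(J^\varepsilon)$, with $C$ independent of $\varepsilon$. Let $K$ be the constant of the first model. Let $n\to\infty$ and then $\varepsilon\to0$, and use \eqref{eps}. The probability of $\{|T_{n,\varepsilon}|>|\rho_H|/(2K^2)\}$ tends to one in the first model and to zero in the second. The two laws are therefore singular.

For $H=1/2$, use the statistic $\sum_i(\Delta_iX)^2-\sum_{t\le1}(\Delta X_t)^2$. Since $J$ is pure-jump, Lemma \ref{lem:cross}(i) with $\ell=0$ shows that it equals $\sum_i(\Delta_iY)^2+\oP(1)$. By \eqref{young}, it is at least $K^{-2}+\oP(1)$ in the first model and is $\oP(1)$ in the second.

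(ii) Take two independent constructions $(B^H,M,\F,\G)$ and $(B^{H'},M',\F',\G')$ as in the first paragraph of the proof of Theorem \ref{thm:semi}. Put
\[X=B^H+M+B^{H'}+M',\qquad J=M+(B^{H'}+M'),\qquad J'=M'+(B^H+M).\]
Independent It\^o semimartingales have no common jumps, so their characteristics add. Hence $J$ satisfies Assumption \ref{A2} in $(\F_t\vee\G'_t)$, where $B^H$ is measurable at time zero. Also, $J$ is independent of $B^H$. The same holds for $J'$ and $B^{H'}$ in $(\G_t\vee\F'_t)$. Finally, $X$ satisfies Assumption \ref{A2} in $(\G_t\vee\G_t')$.
\end{proof}

\subsection{Proofs of the minimax bounds}
\begin{proof}[Proof of Theorem \ref{thm:rate}(i) and Corollary \ref{cor}]
Proposition \ref{prop:Q} gives, uniformly,
\[n^{2H-1}Q_{n,m}(X)=\rho_Hm^{2H}\int_0^1\sigma_t^2\,dt+\OP(v_n(H)).\]
On $\mathcal H$, the leading term is bounded away from zero and $v_n(H)\to0$ uniformly. Taking logarithms proves (i). The first claim of the corollary follows by localization. For $H<1/2$, \eqref{QX} gives $n^{2H-1}(Q_{n,m}(X)-Q_{n,m}(Y))=\oP(n^{-1/2})$, which proves the second.
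\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(ii)]
Put $\varepsilon=cv_n(H)$. By the two-point argument, it suffices to find two models whose laws of the observations have total variation distance at most $1/2$.

The unit increments of $B^H$ have covariances $\int_{-\pi}^\pi e^{\ii ku}f_H(u)\,du$, where
\[f_H(u)=c_H|e^{\ii u}-1|^2\sum_{k\in\mathbb Z}|u+2\pi k|^{-1-2H}.\]
Separating the term $k=0$ shows that, locally uniformly in $H$,
\begin{equation}\label{spec}
C^{-1}|u|^{1-2H}\le f_H(u)\le C|u|^{1-2H},\qquad|\partial_H\log f_H(u)|\le C\big(1+\big|\log|u|\big|\big).
\end{equation}
Below, the constant volatility $\sigma^{(\iota)}$ of model $\iota$ tends to one. It thus satisfies Assumption \ref{A1} for large $n$.

\emph{Case 1: $H<1/2$.} Take $J=0$, $\sigma^{(0)}=1$ and $\sigma^{(1)}=n^\varepsilon$. The variables $n^H\Delta_iX$ are then distributed as $n$ unit increments of $B^{H_\iota}$. This experiment is locally asymptotically normal \citep{cgll,bf}. That is, the log-likelihood ratio of $H+cn^{-1/2}$ against $H$ converges under $H$ to $\mathcal N(-c^2\mathcal I/2,c^2\mathcal I)$, with $\mathcal I=\mathcal I(H)<\infty$. For small $c$, the total variation distance is eventually below $1/2$.

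\emph{Case 2: $1/2<H<1/r$.} Let $\ell_k(H)$ be the Fourier coefficients of $\log f_H$, and put
\[\mathsf a_H(u)=\sum_{k\ge1}\ell_k(H)e^{\ii ku},\qquad e^{\mathsf a_H(u)}=\sum_{k\ge0}\vartheta_k(H)e^{\ii ku},\qquad\tau_H^2=2\pi e^{\ell_0(H)}.\]
Then $\vartheta_0(H)=1$ and $|e^{\mathsf a_H}|^2=2\pi f_H/\tau_H^2$. Extend $B^H$ to the real line, and let the whole path be $\F_0$-measurable. The Wold--Kolmogorov representation reads
\[n^H\Delta_iB^H=\tau_H\sum_{k\ge0}\vartheta_k(H)z_{i-k}.\]
The $z_i$ are independent standard normal variables, and $z_i$ is a function of the increments up to index $i$.

By \eqref{spec}, $\|\log f_{H_1}-\log f_H\|_{L^p}\le C_p\varepsilon$ for all $p<\infty$. By the M.~Riesz theorem, the projection onto positive frequencies is bounded on $L^p$ for $1<p<\infty$. So the same bound holds for $\mathsf a_{H_1}-\mathsf a_H$. Also, $f_H$ and $f_{H_1}$ are bounded in $L^{p_0}$ for some $p_0>1$. From $|e^x-e^y|\le|x-y|(|e^x|+|e^y|)$, H\"older's inequality and Parseval's identity we obtain
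\[\sum_{k\ge1}\big(\vartheta_k(H_1)-\vartheta_k(H)\big)^2\le C\varepsilon^2.\]
In model $0$, take $\sigma^{(0)}=1$, no jumps, and the drift
\[b_t=n^{1-H}\tau_H\sum_{k\ge1}\big(\vartheta_k(H_1)-\vartheta_k(H)\big)z_{i-k},\qquad\frac{i-1}n<t\le\frac in.\]
It depends only on the past of $B^H$. It is centred Gaussian with variance at most $Cn^{2-2H}\varepsilon^2=Cc^2$, so \eqref{class} holds for small $c$. Now $\Delta_iX=n^{-H}\tau_H\sum_{k\ge0}\vartheta_k(H_1)z_{i-k}$. These variables have the same joint law as the increments in model $1$ with $J=0$ and $\sigma^{(1)}=n^\varepsilon\tau_H/\tau_{H_1}$.

\emph{Case 3: $1/r\le H<H_r^*$.} Put $\delta=(1+1/r-2H)/4$, so that $\varepsilon=cn^{-4\delta}$. Take $\sigma^{(0)}=1$ and $\sigma^{(1)}=n^\varepsilon$. The increments of $\sigma^{(\iota)}B^{H_\iota}$ on the grid have the spectral density $n^{-2H}f_{H_\iota}$. We equalize the two densities by adding Gaussian processes, which we then hide in $J$. Define
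\[g_\iota=n^{-2H}\big(f_{H_{1-\iota}}-f_{H_\iota}\big)^+,\qquad h_\iota(\omega)=\frac{\omega^2g_\iota(\omega/n)}{n\,|e^{\ii\omega/n}-1|^2}\,\1_{\{|\omega|\le\pi n\}}.\]
The grid increments of a process $G^{(\iota)}$ with spectrum $h_\iota$ have the spectral density $g_\iota$. For large $n$, \eqref{spec} gives $|f_{H_1}(u)-f_H(u)|\le C\varepsilon|u|^{1-2H-\delta}$, and hence
\[h_\iota(\omega)\le C\varepsilon n^\delta|\omega|^{1-2H-\delta}.\]

Apply Proposition \ref{prop:hide} to $h_0$ and to $h_1$. In both cases use $I=\{j\ge1:2^j<2\pi n\}$ and $w_j=w\,(2^j/(2\pi n))^\delta$, with $w\in(0,1]$. Then $\sum_jw_j^r\le Cw^r$. Since $2H+\delta<2$, we have $\beta_0^2\le C\varepsilon n^\delta\to0$. Moreover,
\[\sum_{j\in I}\beta_j\le\frac{C\varepsilon n^{2\delta}}w\sum_{j\in I}2^{j(1+1/r-2H-2\delta)}=\frac{C\varepsilon n^{2\delta}}w\sum_{j\in I}2^{2j\delta}\le\frac{Cc}w.\]
Choose first $w$ and then $c$ small. By parts (b)--(d), the process $J^{(\iota)}=G^{(\iota)}+M^{(\iota)}$ belongs to $\mathcal J(r,q,A)$ for large $n$, in the smaller of its two filtrations. Add an independent $B^{H_\iota}$ to that filtration at time zero. Then
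\[X^{(\iota)}=\sigma^{(\iota)}B^{H_\iota}+J^{(\iota)}=\big(\sigma^{(\iota)}B^{H_\iota}+G^{(\iota)}\big)+M^{(\iota)}\]
defines a model in $\mathcal U(H_\iota)$ with independent jumps. For both $\iota$, the grid increments of the Gaussian process in brackets have the spectral density $n^{-2H}(f_{H_0}\vee f_{H_1})$. This process is independent of $M^{(\iota)}$, and by part (a) the law of $M^{(\iota)}$ does not depend on $\iota$. The observations therefore have the same law in both models.
\end{proof}

\end{document}
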